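# STOCHASTIC OPTIMIZATION WITH NON-STATIONARY NOISE: A SHORT PROOF WITHOUT CONCENTRATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lin, Das, Sra and Jadbabaie showed that a norm version of RMSProp converges at a rate governed by a harmonic mean of unknown, time-varying noise levels. Their argument first establishes that the moving average of squared gradient norms estimates the second moment accurately. We give a shorter proof that has no need of this fact. A telescoping logarithm controls the squared steps, and Hölder's inequality reduces the rest to computing the mean of the estimator. We recover the theorem with its original assumptions and parameters, and lower its constant from $64$ to $4\sqrt2$. With different parameters, the same proof raises the guaranteed speedup over the constant-stepsize bound from $T^{1/9}$ to $T^{1/7}$.

## 1 Introduction

The classical guarantee for stochastic gradient descent (SGD) on a convex function is of order $RM/\sqrt T$ (Nemirovski et al., 2009). Here $R$ is the initial distance to a minimizer, and $M^2$ bounds the second moments $m_k^2$ of the stochastic gradients. If the $m_k$ are known, stepsizes proportional to $1/m_k$ replace $M$ by the harmonic mean of the $m_k$, which can be much smaller.

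The main result of Zhang et al. (2020, Theorem 3) is that much of this gain survives when the $m_k$ are unknown. Their algorithm is a scalar form of RMSProp (Tieleman and Hinton, 2012), which keeps a moving average $\hat m_k^2$ of squared gradient norms. Their proof bounds the error $\sum_k\mathbb E|\hat m_k^2-m_k^2|$ and then carries it through the analysis of SGD. We know of no other proof. All numbering and comparisons below refer to the manuscript named in the references; we have not checked the proofs in the later proceedings version (Zhang et al., 2022).

The aim of this note is to show that:

*The harmonic-mean rate can be proved without showing that the moment estimator is accurate.*

Our tools come from worst-case analyses of adaptive methods. Logarithmic telescoping for moving averages appears in Défossez et al. (2022, Lemma 5.2). Li and Orabona (2019) handle a delayed stepsize by comparing it with the next one. Both they and Ward et al. (2020) use Hölder's inequality to separate a random stepsize from the error, and the factor $\delta^{-3/2}$ below also occurs in the latter work. From Zhang et al. we keep the recursion for the bias of the estimator. The step that lets these tools produce a harmonic mean is a Hölder inequality *over time*, with weights built from the true noise levels.

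**Contributions.** We prove a convergence bound for a range of parameters (Theorem 1) that contains the theorem of Zhang et al. (Corollary 2). Appendices A and B give the entire proof and rely on none of the cited results. As by-products, we obtain a better exponent (Corollary 3) and versions for the variance oracle and nonconvex objectives (Theorem 4).

## 2 Motivating observation: the estimator need not be accurate

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $x^*$ and minimum $f^*$. Fix a starting point $x_1$ with $R=\|x_1-x^*\|>0$. Sums run over $k=1,\dots,T$ unless indicated otherwise.

**Definition 1 (noise oracle).** At iteration $k$ the oracle returns a vector $g_k$ whose conditional mean, given the past, is $\nabla f(x_k)$. We write $m_k^2=\mathbb E\|g_k\|^2$. A separate initial query at $x_1$ returns $g_0$, with $\mathbb E\|g_0\|^2=m_1^2$.

The separate sample $g_0$ is the convention of Zhang et al. (2020, Appendix C). Their model also requires the *conditional* second moment of $g_k$ to be the deterministic number $m_k^2$. We do not need this requirement.

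**Algorithm 1** (Zhang et al., 2020). Given $c,m>0$ and $\beta\in[0,1)$, set $\hat m_1=\|g_0\|$. For $k=1,\dots,T$, compute

$$\eta_k=\frac{c}{\hat m_k+m},\qquad x_{k+1}=x_k-\eta_kg_k,\qquad \hat m_{k+1}^2=\beta\hat m_k^2+(1-\beta)\|g_k\|^2 .$$

Output $\overline x_T=\sum\eta_kx_k\big/\sum\eta_k$.

The analysis of SGD asks two things of these stepsizes.

1. *The sum $\sum\eta_k^2\|g_k\|^2$ should be small.* The algorithm largely enforces this by itself. A gradient that is large compared with $\hat m_k$ makes the estimator grow, and its relative changes telescope.
2. *The sum $\sum\eta_k$ should be large.* The stepsize is a convex function of $\hat m_k^2$, so fluctuations around the mean do no harm on average. It should therefore suffice to know $\mathbb E\hat m_k^2$.

Neither point requires $\hat m_k^2$ to concentrate. Lemma 5 supplies a precise bound for each.

## 3 Adaptive methods: convergence without concentration

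We use the regularity conditions of the original theorem.

**Assumption 1.** There are $M>0$ and $D\ge0$ such that $m_k\le M$ for all $k$, and

(a) $\mathbb E[(\|g_k\|^2-m_k^2)^2]\le M^4$ for $1\le k\le T$;

(b) $\sum_{k<T}|m_k^2-m_{k+1}^2|\le D^2$.

**Theorem 1.** *Let Assumption 1 hold. Run Algorithm 1 with $c=R/\sqrt T$ and $\beta=1-\theta$, where $\theta\in(0,1]$ and $m>0$ satisfy*

$$m^4\ge8\theta M^4,\qquad \theta Tm^3\ge4(D^2+M^2)(M+m).\tag{1}$$

*Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$f(\overline x_T)-f^*\le\frac{2}{\delta^{3/2}}\cdot\frac{R\sqrt T}{\sum\frac1{m_k+m}} .$$

The original parameters satisfy (1) for every $T\ge3$, which is exactly the range in which their $\beta$ is nonnegative.

**Corollary 2 (Theorem 3 of Zhang et al., with a smaller constant).** *Let Assumption 1 hold, let $T\ge3$, and take*

$$\beta=1-2T^{-2/3},\qquad m=4\sqrt{D^2+M^2}\,T^{-1/9}(\ln T)^{1/2},\qquad c=R/\sqrt T .$$

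*Then, with probability at least $1/2$,*

$$f(\overline x_T)-f^*\le\frac{4\sqrt2\,R\sqrt T}{\sum\frac1{m_k+m}}\le\frac{2RM}{\sqrt T}\cdot\frac{32/M}{\frac1T\sum\frac1{m_k+m}} .$$

*The rightmost expression, which is the original bound, holds with probability at least $9/10$.*

### 3.1 Discussion of the proof

Table 1 compares the two arguments. Both use the standard SGD inequality and the bias recursion.

| Task | Zhang et al. (Appendices C and D) | This note |
|---|---|---|
| Fluctuations of $\hat m_k^2$ | Unroll the average, add variances, treat an initial phase separately | Not needed |
| Squared steps | Perturbation using the estimation error | One pathwise inequality, (4) |
| Sum of stepsizes | A second perturbation, then absorption of the error | Hölder's inequality, (6) |
| Probability bound | Two Markov inequalities and a union bound | Hölder and one Markov inequality |

Table 1: The steps that differ between the two proofs.

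The following example shows that the original estimation lemma is not implicit in our argument, since it can fail under our hypotheses.

**Example 1.** Let $f$ be constant on $\mathbb R$, and let $g_k=\sqrt2MB\varepsilon_k$ for $k\ge0$. Here $B\in\{0,1\}$ is a single fair coin, and the $\varepsilon_k$ are independent uniform signs, independent of $B$. Definition 1 and Assumption 1 hold with $m_k=M$ and $D=0$. Yet $\hat m_k^2=2M^2B$, so $|\hat m_k^2-m_k^2|=M^2$ at every iteration.

### 3.2 Discussion of the convergence rate

A smaller $m$ brings the bound closer to the harmonic mean of the $m_k$. When $M$ and $D$ are of order one, (1) asks for $m\gtrsim\theta^{1/4}$ and $m\gtrsim(\theta T)^{-1/3}$. Balancing these requirements gives the next result.

**Corollary 3.** *Under Assumption 1, the conclusion of Theorem 1 holds for every $T\ge1$ with*

$$\beta=1-T^{-4/7},\qquad m=3\sqrt{D^2+M^2}\,T^{-1/7},\qquad c=R/\sqrt T .$$

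For instance, suppose that $M=1$, $D^2\le2$, and $m_k=T^{-\alpha}$ on a constant fraction of the iterations, as in Example 1 of Zhang et al. Then $\sum1/(m_k+m)\gtrsim T^{1+\min(\alpha,1/7)}$. Table 2 lists the bounds for that example.

| Constant stepsize | Original parameters | Corollary 3 | Known $m_k$ |
|---|---|---|---|
| $O(T^{-1/2})$ | $\tilde O(T^{-1/2-\min(\alpha,1/9)})$ | $O(T^{-1/2-\min(\alpha,1/7)})$ | $O(T^{-1/2-\alpha})$ |

Table 2: Error bounds at a fixed confidence level.

Zhang et al. (2020, Appendix E) also state a result with exponent $1/6$. It uses a different estimator and assumes that $\mathbb E\|g_k\|$ is comparable to $m_k$. Corollary 3 keeps the estimator and assumptions of their main theorem.

## 4 Extensions of Theorem 1

**Iterate-dependent noise.** Assumption 1 involves only unconditional moments, so Theorem 1 allows the noise level to depend on the whole trajectory. In that case the $m_k$ depend on the algorithm, and Assumption 1 must be verified for the run in question.

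**Variance oracle and nonconvex objectives.** Suppose that each query, including the initial one, returns two conditionally independent and identically distributed unbiased gradients $g_k,g_k'$. Modify Algorithm 1 to step along $(g_k+g_k')/2$ and to use $y_k=\|g_k-g_k'\|^2/2$ in place of $\|g_k\|^2$. Put $\sigma_k^2=\mathbb Ey_k=\mathbb E\|g_k-\nabla f(x_k)\|^2$.

**Theorem 4.** *Let $\nabla f$ be $L$-Lipschitz. Suppose that Assumption 1 holds with $(y_k,\sigma_k)$ in place of $(\|g_k\|^2,m_k)$, that (1) holds, and that $m\ge2cL$. Write $S=\sum1/(\sigma_k+m)$. For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

1. *If $f$ is convex and $c=R/\sqrt T$, then $f(\overline x_T)-f^*\le3\delta^{-3/2}R\sqrt T/S$.*
2. *If $f$ is possibly nonconvex, $F=f(x_1)-\inf f\in(0,\infty)$, and $c=\sqrt{2F/(LT)}$, then $\|\nabla f(x_I)\|^2\le2\delta^{-3/2}\sqrt{2LFT}/S$. Here $I\in\{1,\dots,T\}$ is drawn after the run with probabilities proportional to $\eta_k$.*

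## 5 Conclusions

The harmonic-mean guarantee follows from two properties of the moving average: its relative changes telescope, and its mean follows the noise level. Using only these shortens the proof and improves the result. A gap to the rate for known noise levels remains when $\alpha>1/7$ in Table 2, and we do not claim that this exponent is optimal.

## A Key Lemma

Write

$$y_k=\|g_k\|^2,\qquad u_k=\hat m_k^2+m^2,\qquad w_k=(m_k^2+m^2)^{-1/2},\qquad W=\sum w_k .$$

Since $a^2+b^2\le(a+b)^2\le2(a^2+b^2)$ for $a,b\ge0$,

$$\frac c{\sqrt{2u_k}}\le\eta_k\le\frac c{\sqrt{u_k}},\qquad W\ge\sum\frac1{m_k+m}\ge\frac T{M+m}.\tag{2}$$

**Lemma 5.** *Under Assumption 1 and (1),*

$$\mathbb E\sum\frac{y_k}{u_k}\le\frac32T,\qquad\mathbb E\sum w_k^3u_k\le\frac54W.\tag{3}$$

*Proof.* The update of the estimator gives

$$y_k=\hat m_{k+1}^2+\tfrac\beta\theta(u_{k+1}-u_k)\qquad\text{and}\qquad u_{k+1}-u_k\le\theta y_k .$$

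Using these, $1-1/t\le\ln t$, and $u_k,u_{k+1}\ge m^2$, we obtain

$$\frac{y_k}{u_k}=\frac{y_k}{u_{k+1}}+\frac{y_k(u_{k+1}-u_k)}{u_ku_{k+1}}\le1+\frac\beta\theta\ln\frac{u_{k+1}}{u_k}+\frac{\theta y_k^2}{m^4}.\tag{4}$$

The logarithms sum to $\ln(u_{T+1}/u_1)\le\ln(u_{T+1}/m^2)\le\hat m_{T+1}^2/m^2$. We have $\mathbb E\hat m_{T+1}^2\le M^2$, because $\hat m_{T+1}^2$ is a fixed convex combination of $y_0,\dots,y_T$. Also $\mathbb Ey_k^2\le2M^4$ by Assumption 1(a). Hence, by (1),

$$\mathbb E\sum\frac{y_k}{u_k}\le T+\frac{M^2}{\theta m^2}+\frac{2\theta TM^4}{m^4}\le T+\frac T4+\frac T4 .$$

For the second bound, let $b_k=\mathbb E\hat m_k^2-m_k^2$. Then $b_1=0$ and $b_{k+1}=\beta b_k+m_k^2-m_{k+1}^2$ for $k<T$. Thus $\sum|b_k|\le\beta\sum|b_k|+D^2$, that is, $\sum|b_k|\le D^2/\theta$. Since $\mathbb Eu_k=w_k^{-2}+b_k$ and $w_k\le1/m$, (1) and (2) give

$$\mathbb E\sum w_k^3u_k=W+\sum w_k^3b_k\le W+\frac{D^2}{\theta m^3}\le W+\frac T{4(M+m)}\le\frac54W.\qquad\square$$

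## B Proof of Theorem 1 and its corollaries

*Proof of Theorem 1.* Let $\Delta=f(\overline x_T)-f^*$. The stepsize $\eta_k$ is determined before $g_k$ is drawn. It is at most $c/m$, so the iterates are square integrable. Expanding the square and using unbiasedness and convexity,

$$\mathbb E\|x_{k+1}-x^*\|^2\le\mathbb E\|x_k-x^*\|^2-2\,\mathbb E[\eta_k(f(x_k)-f^*)]+\mathbb E[\eta_k^2y_k].$$

Sum over $k$. Jensen's inequality for $\overline x_T$, together with (2) and (3), yields

$$\mathbb E\Big[\Delta\sum\eta_k\Big]\le\frac12\Big(R^2+\frac32c^2T\Big)=\frac54R^2.\tag{5}$$

It remains to remove the factor $\sum\eta_k$. Hölder's inequality over $k$ and (2) give

$$W=\sum\big(u_k^{-1/2}\big)^{2/3}\big(w_k^3u_k\big)^{1/3}\le\Big(\frac{\sqrt2}c\sum\eta_k\Big)^{2/3}\Big(\sum w_k^3u_k\Big)^{1/3}.\tag{6}$$

Multiply by $\Delta^{2/3}$ and take expectations. Hölder's inequality with the same exponents, followed by (3), gives

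$$W\,\mathbb E[\Delta^{2/3}]\le\Big(\frac{\sqrt2}c\,\mathbb E\Big[\Delta\sum\eta_k\Big]\Big)^{2/3}\Big(\frac54W\Big)^{1/3}.\tag{7}$$

Insert (5) and $c=R/\sqrt T$. As $\sqrt2\,(5/4)^{3/2}<2$, we get

$$\mathbb E[\Delta^{2/3}]\le\big(2R\sqrt T/W\big)^{2/3}.$$

By Markov's inequality, $\Delta\le2\delta^{-3/2}R\sqrt T/W$ with probability at least $1-\delta$. The theorem follows from (2). $\square$

*Proof of Corollaries 2 and 3.* Put $K=\sqrt{D^2+M^2}\ge M$. Since $M+m\le2\max(K,m)$, condition (1) follows from

$$m^4\ge8\theta K^4,\qquad\theta Tm^3\ge8K^3,\qquad\theta Tm^2\ge8K^2 .$$

In Corollary 2, $T\ge3$ gives $\theta=2T^{-2/3}<1$ and $m\ge4KT^{-1/9}$. The three left sides are therefore at least $128\theta K^4$, $128K^3$ and $32K^2$. Apply Theorem 1 with $\delta=1/2$, and then with $\delta=1/10$, noting that $2\cdot10^{3/2}<64$.

In Corollary 3, the three left sides equal $81\theta K^4$, $27K^3$ and $9K^2T^{1/7}$. $\square$

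## C Proof of Theorem 4

*Proof.* Lemma 5 uses only the nonnegativity and moments of the $y_k$, so it holds for the new $y_k$, with $\sigma_k$ in place of $m_k$. The derivation of (7) applies to any random variable $\Delta\ge0$. As $W\ge S$, it gives

$$\big(\mathbb E[\Delta^{2/3}]\big)^{3/2}\le\frac{\sqrt{5/2}}{cS}\,\mathbb E\Big[\Delta\sum\eta_k\Big].\tag{8}$$

Let $\mathbb E_k$ denote expectation given the past. We have

$$\mathbb E_k\Big\|\frac{g_k+g_k'}2\Big\|^2=\|\nabla f(x_k)\|^2+\frac12\mathbb E_ky_k,\qquad\eta_k\le\frac1{2L},\qquad\mathbb E\sum\eta_k^2y_k\le\frac32c^2T .$$

The first two relations and smoothness show inductively that the iterates are square integrable.

In case 1, convexity and the smoothness bound $\|\nabla f\|^2\le2L(f-f^*)$ give

$$\mathbb E_k\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\eta_k(f(x_k)-f^*)+\tfrac12\eta_k^2\,\mathbb E_ky_k .$$

Summing shows that $\Delta=f(\overline x_T)-f^*$ satisfies $\mathbb E[\Delta\sum\eta_k]\le\frac74R^2$.

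In case 2, smoothness gives

$$\mathbb E_kf(x_{k+1})\le f(x_k)-\tfrac34\eta_k\|\nabla f(x_k)\|^2+\tfrac L4\eta_k^2\,\mathbb E_ky_k .$$

Summing shows that $\Delta=\|\nabla f(x_I)\|^2$ satisfies $\mathbb E[\Delta\sum\eta_k]=\mathbb E\sum\eta_k\|\nabla f(x_k)\|^2\le\frac73F$.

The right side of (8) is thus at most $3R\sqrt T/S$ in case 1 and $2\sqrt{2LFT}/S$ in case 2, because $\frac74\sqrt{5/2}<3$ and $\frac76\sqrt{5/2}<2$. Markov's inequality completes the proof. $\square$
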